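# Unslicing Wasserstein over Wasserstein via the Polynomial Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sliced Wasserstein (DSW) distance of Piening and Beinert compares two batches of point clouds by matching their members anew for every projection. We ask how much this freedom can hide as the batches grow: how small can DSW be for batches of size $N$ whose Wasserstein over Wasserstein (WoW) distance is bounded below? For clouds of a fixed size, the answer is $1/N$ up to logarithmic factors. The exponent does not depend on the dimension $d\ge2$, the cloud size $n\ge2$, or the Gaussian slicing measure. The lower bound comes from an incidence estimate for matchings between polynomials. The same estimate shows that a meta-measure of Hausdorff dimension below one is determined by its slices, and this threshold is optimal. For clouds of unrestricted size, the kernel matters. Brownian slicing retains a polynomial lower bound, whereas the default radial basis function kernel admits distances as small as $\exp(-N^c)$.

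## 1 Introduction

Collections of shapes, images, or texts can be modelled as *meta-measures*, that is, as distributions of probability measures. The WoW distance compares them by solving one transport problem on top of many others (Bonet et al., 2025). Piening & Beinert (2026) avoid this cost by projecting the inner measures onto lines and then projecting their quantile functions onto Gaussian sample paths. The resulting DSW distance is now applied to batches of thousands of token clouds (Kornhardt et al., 2026). Akbari et al. (2026) propose an alternative based on test functions.

For ordinary measures on a ball, the loss caused by slicing is well understood. Bonnotte (2013) proved a Hölder comparison, whose exponents were sharpened by Carlier et al. (2025), Niles-Weed & Shkrob (2026), and Zighem (2026). In particular, measures that are far apart remain far apart after slicing, however many atoms they have. For meta-measures, Piening & Beinert (2026, Thm. 4.1) show that DSW and WoW have the same convergent sequences when the batch and cloud sizes are fixed. Their compactness argument gives no information on growing batches.

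The difficulty is that a cloud may change its partner from one direction to the next. Each pair is then compared only on a small set of directions. The closest stability result is due to Cholaquidis (2026), who treats a single pair on a restricted set of directions by applying a Remez inequality to its moment polynomials. Summing such estimates over all pairs gives a power of $N$ that deteriorates with the degree of the moments.

We obtain the optimal power by treating all pairs together. Our tools come from incidence geometry. Lifting curves to jet space and descending through the orders of tangency follows Ellenberg et al. (2016) and Zahl (2023). Bisecting small cubes by a polynomial and counting its crossings with translated curves follows Guth (2010). Our contributions are as follows:

- We show that the smallest DSW distance between WoW-separated batches of $N$ clouds with $n$ points is $1/N$, up to logarithms. For the sliced WoW distance, this holds uniformly in $n$.
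- We prove a Cramér–Wold theorem for meta-measures with the optimal dimension threshold one.
- For unrestricted clouds, we separate the two kernels considered by Piening and Beinert. The worst case is polynomial in $N$ for one and stretched exponential for the other.

## 2 Sliced WoW Distances

Let $B$ be the closed unit ball of $\mathbb R^d$ with $d\ge2$, and equip $\mathcal P(B)$ with the 2-Wasserstein distance $W$. We write $\mathcal M=\mathcal P(\mathcal P(B))$, and $\mathcal M_N$ for the meta-measures with at most $N$ atoms and arbitrary weights. The WoW distance $\mathbf W$ is the 2-Wasserstein distance on $\mathcal M$. The set $\mathcal P_{\rm e}^n(\mathcal X)$ consists of the empirical measures $\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\in\mathcal X$.

For $\theta\in\mathbb S^{d-1}$, let $\mu^\theta$ be the image of $\mu$ under $\langle\theta,\cdot\rangle$, and let $Q_{\mu^\theta}\in L_2([0,1])$ be its quantile function. Let $\xi$ be a centered Gaussian measure with full support in $L_2([0,1])$. For uniform $\theta$ and independent $v\sim\xi$, the *sliced* and *double-sliced WoW distances* can be written as

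$$
\begin{aligned}
\mathbf{SW}^2(\boldsymbol\mu,\boldsymbol\nu)&=\mathbb E_\theta\min_\gamma\int W^2(\mu^\theta,\nu^\theta)\,\mathrm d\gamma(\mu,\nu),\\
\mathbf{DSW}^2(\boldsymbol\mu,\boldsymbol\nu)&=\mathbb E_{\theta,v}\min_\gamma\int\langle Q_{\mu^\theta}-Q_{\nu^\theta},v\rangle^2\,\mathrm d\gamma(\mu,\nu),
\end{aligned}\tag{1}
$$

where $\gamma$ ranges over the transport plans between $\boldsymbol\mu$ and $\boldsymbol\nu$. With $M_2(\xi)=\mathbb E\|v\|_2^2$, we have $\mathbf{DSW}\le M_2(\xi)^{1/2}\,\mathbf{SW}$ and $\mathbf{SW}\le\mathbf W$.

Put $\|f\|_\xi^2=\mathbb E\langle f,v\rangle^2$. Let $\kappa_n$ be the minimum of $\|f\|_\xi/\|f\|_2$ over the nonzero step functions with $n$ equally long steps. Full support implies $\kappa_n>0$. Two choices of covariance are of particular interest: the *radial basis function (RBF) kernel* $\exp(-|s-t|^2/2\sigma^2)$ and the *Brownian kernel* $\min(s,t)$.

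Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Matching Polynomials

The moments of $\mu^\theta$ are polynomials in $\theta$. Hence the plans in (1) match two families of polynomials by their values, and the matching may depend on the point of evaluation. We first study this situation abstractly.

Let $\Pi_k$ be the space of real univariate polynomials of degree at most $k$, with the supremum norm $\|\cdot\|$ on $[0,1]$. If $N$ graphs were evenly spread, about $Ns$ of them would pass within distance $s$ of a given point. The next result says that every family behaves in this way as far as matchings between distant polynomials are concerned.

**Theorem 3.1.** *For every $k\ge1$, there is $C_k$ such that the following holds for all sufficiently large $N$. Given $p_1,\dots,p_N\in\Pi_k$ and $s\ge N^{-2}$, there are lists $\mathcal L(t,q)\subset\{1,\dots,N\}$, indexed by $(t,q)\in[0,1)\times\Pi_k$, with*

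$$\#\mathcal L(t,q)\le Ns\log^{C_k}N$$

*and with the following property. Let $t$ be uniform on $[0,1)$. Let $\iota\in\{1,\dots,N\}$ and $q\in\Pi_k$ be random, each separately independent of $t$. Then*

$$\mathbb P\big(1\le\|p_\iota-q\|\le N,\ \ |p_\iota(t)-q(t)|\le s,\ \ \iota\notin\mathcal L(t,q)\big)\le\log^{-2}N .$$

The pair $(\iota,q)$ may depend on $t$, and the polynomials may cluster arbitrarily. The degree affects only the logarithm. The closest earlier statement is the tangency bound of Zahl (2023, Thm. 2.7), which assumes a broadness condition and loses a small power of the scale. Our proof, given in Appendix A, does not use that bound.

## 4 Unslicing the Wasserstein Space

### 4.1 Unslicing Batches of Point Clouds

Our main result requires only one of the two meta-measures to be finite.

**Theorem 4.1.** *For every $\eta>0$, there is $C=C(d,\eta)$ such that the following holds. Let $N\ge3$, $\boldsymbol\mu\in\mathcal M_N$, and $\boldsymbol\nu\in\mathcal M$ satisfy $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge\eta$. Then*

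$$\mathbf{SW}(\boldsymbol\mu,\boldsymbol\nu)\ge\frac1{N\log^CN}.$$

*If both meta-measures are concentrated on $\mathcal P^n_{\rm e}(B)$, then also*

$$\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)\ge\frac{\kappa_n}{N\log^CN}.$$

Thus the second slicing costs no further power of $N$. Roughly, Theorem 3.1 leaves $Ns$ possible partners at distance $s$. A Gaussian projection brings each of them within distance $\varepsilon$ with probability at most of order $\varepsilon/s$, so the scale $s$ cancels. The proof is in Appendix B.

The exponent is attained by the rotated copies of a cloud and of its mirror image. This mirror ambiguity is familiar from tomography with unknown angles (Basu & Bresler, 2000).

**Proposition 4.2.** *For all $N\ge1$ and $n\ge2$, there are $\boldsymbol\mu,\boldsymbol\nu\in\mathcal P^N_{\rm e}(\mathcal P^n_{\rm e}(B))$ with*

$$\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge\frac25,\qquad \mathbf{SW}(\boldsymbol\mu,\boldsymbol\nu)\le\frac\pi N,\qquad \mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le\frac{\pi M_2(\xi)^{1/2}}N .$$

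Consequently, for fixed $n$ and growing $N$, a DSW distance of order $N^{-1-\varepsilon}$ forces the WoW distance to tend to zero. A DSW distance of order $N^{-1}$ does not.

### 4.2 Unslicing Low-Dimensional Meta-Measures

Piening & Beinert (2026, App. B.1) expect DSW to be a metric on all of $\mathcal M$. Applying Theorem 3.1 to fine coverings shows up to which dimension this expectation is correct.

**Theorem 4.3.** *Let $\boldsymbol\mu\in\mathcal M$ be concentrated on a Borel subset of $(\mathcal P(B),W)$ of Hausdorff dimension less than one. Then, for every $\boldsymbol\nu\in\mathcal M$,*

$$\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)=0\iff\boldsymbol\mu=\boldsymbol\nu .$$

*The statement fails in dimension one, even for Lipschitz curves of two-point clouds.*

The proof is also given in Appendix B.

### 4.3 Comparing Kernels on Large Point Clouds

The factor $\kappa_n$ depends on the cloud size. Without a bound on this size, the two kernels behave very differently.

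**Theorem 4.4.** *Let $N\ge3$, $\boldsymbol\mu\in\mathcal M_N$, and $\boldsymbol\nu\in\mathcal M$ satisfy $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge\eta$. Then*

$$\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)\ge\begin{cases}N^{-3/2}\log^{-C}N&\text{for the Brownian kernel},\\ \exp(-N^2\log^CN)&\text{for the RBF kernel},\end{cases}$$

*where $C$ depends only on $d$, $\eta$, and the kernel. Conversely, for the RBF kernel there are $\eta_0,c>0$ and, for all large $N$, meta-measures $\boldsymbol\mu,\boldsymbol\nu\in\mathcal M_N$ with*

$$\mathbf W(\boldsymbol\mu,\boldsymbol\nu)>\eta_0\qquad\text{and}\qquad\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)<\exp(-N^c).$$

The lower bounds are proved in Appendix B, and the example is constructed in Appendix C. Its weights need not be uniform. Since the inequalities are strict, its atoms can be replaced by empirical measures.

## 5 Conclusion

For clouds of a fixed size, rematching can reduce a constant WoW discrepancy to about $1/N$ and no further. The corresponding threshold for exact identification is Hausdorff dimension one. For clouds of unrestricted size, the worst-case guarantees favour the Brownian kernel over the RBF kernel.

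We do not know whether the logarithms in Theorem 4.1 are necessary, and we have not determined the exact exponents in Theorem 4.4. It would also be interesting to find the rate when lines are replaced by higher-dimensional subspaces.

## A Matchings between Polynomials

In this appendix, constants depend only on $k$. A function *bisects* a set if its sign has integral zero over that set. We use two classical results.

- Any $R\ge1$ bounded open subsets of $\mathbb R^{r+1}$ are simultaneously bisected by a nonzero polynomial of degree at most $C_rR^{1/(r+1)}$ (Stone & Tukey, 1942).
- A nonconstant real polynomial $\psi(x)=\sum_{j\le k}\psi_jx^j$ satisfies the van der Corput estimate $|\int_0^1e^{\mathrm i\psi}|\le C(\sum_{j\ge1}|\psi_j|)^{-1/k}$ (Stein & Wainger, 2001, Prop. 2.1).

### A.1 Crossings near a Tangency

Fix $1\le r\le k$ and write $Jp=(p,p',\dots,p^{(r-1)})$. Choose an integer $A$ such that $|Jp(x)|\le(A-1)/2$ on $[0,1]$ whenever $p\in\Pi_k$ has coefficients in $[-12,12]$.

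**Lemma A.1.** *There is an integer $\ell=\ell(k)$ with the following property. Let $p,q\in\Pi_k$ have coefficients in $[-12,12]$ and satisfy $\|(p-q)^{(r)}\|\ge1$. Let $f$ be continuous and bisect every cube of the grid of side $1/\ell$ in $[0,1]\times[-2A,2A]^r$. Define*

$$Y_p=\{y\in[-A,A]^r: f(x,Jp(x)+y)=0\text{ for some }x\in[0,1]\},$$

*and define $Y_q$ likewise. Then $|Y_p|+|Y_q|\ge1/4$.*

*Proof.* Set $z=J(p-q)$ and

$$g(y)=\mathbf 1_{[-A,A]^r}(y)\int_0^1\operatorname{sign}f(x,Jp(x)+y)\,\mathrm dx,\qquad G(y)=\int_0^1g(y-z(x))\,\mathrm dx.$$

Let $y\in[0,1]^r\setminus Y_q$. Then $y-z(x)\in[-A,A]^r$. Whenever $y-z(x)\notin Y_p$, we have

$$g(y-z(x))=\operatorname{sign}f(x,Jq(x)+y).$$

The right-hand side equals $\pm1$ and does not depend on $x$. By Fubini's theorem,

$$\|G\|_2\ge\int_{[0,1]^r}|G|\ge1-|Y_q|-2|Y_p|.$$

It remains to show that $\|G\|_2\le1/2$ for large $\ell$.

Since $\deg(p-q)\ge r$, the components of $z$ have distinct positive degrees. Hence $\langle\lambda,z\rangle$ is nonconstant for $\lambda\ne0$. The admissible pairs $(p,q)$ form a compact set, so one of the nonconstant coefficients has modulus at least $c|\lambda|$. The van der Corput estimate gives

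$$|\hat G(\lambda)|\le\min(1,C|\lambda|^{-1/k})\,|\hat g(\lambda)|.$$

Moreover, $\hat g(\lambda)$ is the integral of $\operatorname{sign}f(x,y)\,e^{-\mathrm i\langle\lambda,y-Jp(x)\rangle}$ over the tube

$$\{(x,y):x\in[0,1],\ y-Jp(x)\in[-A,A]^r\}.$$

The exponential varies by at most $C|\lambda|/\ell$ on each bisected cube. The cubes that lie only partly in the tube have total volume at most $C/\ell$. Therefore $|\hat g(\lambda)|\le C(1+|\lambda|)/\ell$. Since $\|g\|_2\le C$, splitting Plancherel's integral at $|\lambda|=R\ge1$ yields

$$\|G\|_2\le CR^{1+r/2}/\ell+CR^{-1/k}.$$

Choose first $R$ and then $\ell$ large. ∎

### A.2 Proof of Theorem 3.1

**Types.** Put $h=p_\iota-q$ and consider an outcome with $1\le\|h\|\le N$ and $|h(t)|\le s$. For $0\le i\le i^*=\lceil3\log_2N\rceil$, let

$$M_i=\max_{0\le j\le k}2^{-ij}|h^{(j)}(t)|,$$

and let $j_i$ be the smallest maximizing index. The sequence $j_i$ is nonincreasing, and

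$$M_{i+1}\ge2^{-j_i}M_i,\qquad c\le M_0\le CN,\qquad M_{i^*}\le Cs.$$

Let $r_1>\dots>r_m$ be the nonzero values among $j_1,\dots,j_{i^*}$, where $0\le m\le k$. Let $i_a$ be the last index at which $r_a$ occurs, and put $i_0=0$ and $T_a=2^{i_a-i_{a-1}}$. Since $j_0\le k$, we obtain

$$\prod_{a=1}^mT_a^{r_a}=2^{j_1+\dots+j_{i^*}}\ge c/s.\tag{2}$$

Let $b_a$ be the power of two with $b_a\le M_{i_a}<2b_a$. It lies in $[cN^{-3k},CN]$. For a dyadic interval $I$ of length $2^{-i_a}$, write

$$p_I(x)=p(\inf I+|I|x)/b_a.$$

Suppose $t\in I$. At the point corresponding to $t$, the polynomial $h_I$ and all its derivatives have modulus at most $2$, and its $r_a$-th derivative has modulus at least $1$. In particular,

$$\|h_I^{(r_a)}\|\ge1.\tag{3}$$

By Taylor's formula, the coefficients of $h_I$ have modulus at most $2e<6$. Consider the $2^{k+1}$ grids of half-open cubes of side $12$ in $\mathbb R^{k+1}$ with offsets in $\{0,6\}^{k+1}$. In at least one of them, the coefficient vectors of $(p_\iota)_I$ and $q_I$ share a cube. Let $\mathcal G_a$ be the first such grid.

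We call $(r_a,i_a,b_a,\mathcal G_a)_{a\le m}$ the *type* of the outcome. At most $C\log^{2k}N$ tuples lie in the stated ranges and satisfy (2). We construct a list for each of them and take the union. Fix one such tuple, and put $K=(\log N)^{(k+1)(2k+3)}$.

**Blocks and lists.** Two points $(u,p)$ and $(u',p')$ of $[0,1)\times\Pi_k$ lie in the same *$a$-block* if, for every $1\le a'\le a$,

- $u$ and $u'$ share a dyadic interval $I$ of length $2^{-i_{a'}}$, and
- $p_I$ and $p'_I$ share a cube of $\mathcal G_{a'}$.

These partitions are nested, and there is a single $0$-block. Every block is a product $I\times S$. Its *size* is $\#\{i:p_i\in S\}$.

For $a\ge1$, call an $a$-block *heavy* if its size exceeds $KT_a^{-r_a}$ times the size of its parent. Over each of the $T_a$ subintervals of a parent, the sizes of the children add up to the size of the parent. Hence a parent has at most $T_a^{r_a+1}/K$ heavy children.

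If $(t,q)$ lies in a heavy block, its list is empty. Otherwise, its list consists of the indices counted in the size of its $m$-block. By (2), there are at most $CK^kNs$ of them. Summing over the types proves the claimed bound on $\#\mathcal L$. The lists depend measurably on $t$, $q$, and $p_1,\dots,p_N$.

For an outcome of the fixed type, $(t,p_\iota)$ and $(t,q)$ share all their blocks. Thus $\iota$ can be missing from the list only if one of these blocks is heavy.

**Heavy blocks are rarely used.** Fix $a$, and write $r=r_a$ and $T=T_a$. Let $\Lambda$ be the diagonal matrix with entries $b_a2^{ji_a}$ for $0\le j<r$.

Consider an $(a-1)$-block $I'\times S'$ with at least one heavy child. For each heavy child $I\times S$, choose $p_0\in S$ and define

$$\Psi(x,y)=(u,Jp_0(u)+\Lambda y),\qquad u=\inf I+|I|x.$$

This is a diffeomorphism with constant Jacobian determinant. For $p\in S$, the polynomial $\tilde p=(p-p_0)_I$ has coefficients in $[-12,12]$, and

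$$\Psi(x,J\tilde p(x)+y)=(u,Jp(u)+\Lambda y).\tag{4}$$

Take the images under $\Psi$ of the cubes in Lemma A.1, for all heavy children. They are bisected by one nonzero polynomial $Z$ of degree

$$D\le C(T^{r+1}/K)^{1/(r+1)}\le CTK^{-1/(k+1)}.$$

For $p\in S'$, call one of the $T$ subintervals $I\subset I'$ *marked for $p$* if

$$\big|\{y\in[-A,A]^r:Z(u,Jp(u)+\Lambda y)=0\text{ for some }u\in\bar I\}\big|\ge1/8.$$

For almost every $y$, the function $u\mapsto Z(u,Jp(u)+\Lambda y)$ is a nonzero polynomial of degree at most $kD$. Its zeros meet at most $2kD$ of the closed subintervals. Integrating over $y$ shows that at most $CD$ subintervals are marked for $p$.

Carry out this construction for every $(a-1)$-block with a heavy child. For each fixed $p\in\Pi_k$, the marked intervals then have total length at most $CK^{-1/(k+1)}$.

Now suppose that an outcome of the fixed type has a heavy $a$-block. By (3) and (4), Lemma A.1 applies to $f=Z\circ\Psi$. It shows that $t$ lies in an interval marked for $p_\iota$ or for $q$. Each of these polynomials is independent of $t$, so this has probability at most $CK^{-1/(k+1)}$.

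Summing over $a$ and over the types gives at most $C\log^{-3}N$, which is below $\log^{-2}N$ for large $N$. ∎

## B Relationships between the Distances

Here constants depend only on $d$ and $\eta$, unless a kernel is specified.

### B.1 From Transport Plans to Polynomials

Draw independently a uniform orthonormal pair $(e,e')$ in $\mathbb R^d$, a uniform $t\in[0,1)$, and $v\sim\xi$. Then $\theta=(e+te')/\sqrt{1+t^2}$ is uniform on the sphere.

Given these variables, draw $(\mu,\nu)$ from a plan between $\boldsymbol\mu$ and $\boldsymbol\nu$ that depends measurably on $(\theta,v)$ alone. The optimal plans in (1) can be selected in this way, because $\mathcal P(B)$ is compact and the costs are jointly continuous. Since the marginals are fixed, each of $\mu$ and $\nu$ is independent of $(e,e',t,v)$.

Write $m_j(\mu,\omega)=\int\langle\omega,x\rangle^j\,\mathrm d\mu(x)$.

**Lemma B.1.** *There are $k,c_1,c_2>0$ with the following property. If $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge\eta$, then for some $1\le j\le k$, the polynomials $p_\mu(u)=m_j(\mu,e+ue')/c_1$ satisfy*

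$$\mathbb P(\|p_\mu-p_\nu\|\ge2)\ge c_2.$$

*Proof.* From $\mathbb EW^2(\mu,\nu)\ge\eta^2$ and $W\le2$, we get $\mathbb P(W(\mu,\nu)\ge\eta/2)\ge\eta^2/8$. Moments are continuous and separate the points of the compact space $\mathcal P(B)$. Hence there are $k$ and $c_0$ such that $W(\mu,\nu)\ge\eta/2$ implies

$$\max_{|\omega|=1}|m_j(\mu,\omega)-m_j(\nu,\omega)|\ge c_0$$

for some $1\le j\le k$. Fix $j$ such that this inequality has probability at least $\eta^2/(8k)$.

Given $(\theta,v,\mu,\nu)$, the span of $e$ and $e'$ is uniform among the planes containing $\theta$. With conditional probability at least $c$, its unit circle passes within distance $c_0/(4k)$ of a maximizing $\omega$. The moment difference is $2k$-Lipschitz on $B$, so its modulus then reaches $c_0/2$ on this circle. Equivalence of norms on binary forms of degree $j$ gives the claim for small $c_1$. ∎

For this $j$, put $\Delta(\mu,\nu)=|m_j(\mu,\theta)-m_j(\nu,\theta)|\le2$. The definitions give

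$$\|p_\mu-p_\nu\|\le C_1W(\mu,\nu),\qquad|p_\mu(t)-p_\nu(t)|\le C_1\Delta,\qquad\Delta\le kW(\mu^\theta,\nu^\theta).\tag{5}$$

### B.2 Lower Bounds

**Proposition B.2.** *Let $N\ge N_0(d,\eta)$, $\boldsymbol\mu\in\mathcal M_N$, and $\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge\eta$. Put $\tau=N^{-1}\log^{-C_k-1}N$. Then $\mathbf{SW}\ge c\tau$.*

*Suppose in addition that a positive nondecreasing function $w$ on $(0,\infty)$ satisfies*

$$\|Q_{\mu^\theta}-Q_{\nu^\theta}\|_\xi\ge\Delta\,w(\Delta)\tag{6}$$

*for all $\theta$, $j\le k$, $\mu\in\operatorname{supp}\boldsymbol\mu$, and $\nu\in\operatorname{supp}\boldsymbol\nu$ with $\Delta>0$. Then $\mathbf{DSW}\ge c\tau w(\tau)$.*

*Proof.* Let $\mu_1,\dots,\mu_N$ be the atoms, repeated if necessary, and write $\mu=\mu_\iota$. Let $E$ be the event in Lemma B.1. Conditionally on $(e,e')$, apply Theorem 3.1 to $p_i=p_{\mu_i}$ and $q=p_\nu$ at scale $C_1s$, where $s\ge\tau$. By (5), we obtain lists $\mathcal L_s$, determined by $(e,e',t,\nu)$, with

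$$\#\mathcal L_s\le\frac{C_1s}{\tau\log N},\qquad\mathbb P(E,\ \Delta\le s,\ \iota\notin\mathcal L_s)\le\log^{-2}N.$$

For large $N$, the list $\mathcal L_\tau$ is empty. Thus $\mathbb P(E,\Delta\le\tau)\le\log^{-2}N$, and $\mathbb P(\Delta>\tau)\ge c_2/2$. Taking the optimal plans for $\mathbf{SW}$ and using (5) proves the first claim.

Now take the optimal plans for $\mathbf{DSW}$ and put $X_i=\langle Q_{\mu_i^\theta}-Q_{\nu^\theta},v\rangle$. Then $\mathbf{DSW}^2=\mathbb EX_\iota^2$. Consider the $O(\log N)$ scales $s=2^l\tau\le4$ with $l\ge1$.

Given $(e,e',t,\nu)$, the vector $v$ still has law $\xi$. By (6), each $X_i$ with $\Delta(\mu_i,\nu)>s/2$ is then Gaussian with standard deviation at least $sw(\tau)/2$. A union bound over such indices in $\mathcal L_s$ gives

$$\mathbb P(\iota\in\mathcal L_s,\ \Delta>s/2,\ |X_\iota|\le\varepsilon)\le\frac{C_1s}{\tau\log N}\cdot\frac{2\varepsilon}{sw(\tau)}.$$

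Summing over the scales, we get

$$\mathbb P(E,\ |X_\iota|\le\varepsilon)\le\frac{C\varepsilon}{\tau w(\tau)}+\frac C{\log N}.$$

For $\varepsilon=c\tau w(\tau)$ with small $c$, this is at most $c_2/2$. Hence $\mathbb EX_\iota^2\ge c_2\varepsilon^2/2$. ∎

*Proof of Theorem 4.1 and of the lower bounds in Theorem 4.4.* Since $\mathcal M_N\subset\mathcal M_{N_0}$ for $N\le N_0$, and $\log3>1$, small values of $N$ are covered by enlarging $C$. It remains to verify (6).

For $n$-point clouds, (5) shows that we can take $w=\kappa_n/k$.

For general measures, put

$$f=Q_{\mu^\theta}-Q_{\nu^\theta},\qquad g=\sum_{l=0}^{j-1}Q_{\mu^\theta}^lQ_{\nu^\theta}^{j-1-l},$$

so that $\Delta=|\int_0^1fg|$. Extended by zero, both functions have total variation at most $C$.

For the Brownian kernel, $\|f\|_\xi=\|\Phi\|_2$ with $\Phi(x)=\int_x^1f$. Integration by parts gives $\Delta\le C\|\Phi\|_\infty$. As $\Phi$ is $2$-Lipschitz and $\Phi(1)=0$, we have $\|\Phi\|_2^2\ge\|\Phi\|_\infty^3/6$. Thus $w(\Delta)=c\sqrt\Delta$ is admissible.

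For the RBF kernel, $\|f\|_\xi^2=\frac{\sigma}{\sqrt{2\pi}}\int|\hat f(\omega)|^2e^{-\sigma^2\omega^2/2}\,\mathrm d\omega$. Both $|\hat f|$ and $|\hat g|$ are at most $C/|\omega|$. Splitting Parseval's identity at $|\omega|=R$ gives

$$\Delta\le Ce^{\sigma^2R^2/4}\|f\|_\xi+C/R.$$

With $R=2C/\Delta$, we find that $w(\Delta)=c\exp(-C/\Delta^2)$ is admissible. ∎

### B.3 Sharpness and Identifiability

Write $e_\varphi=(\cos\varphi,\sin\varphi,0,\dots,0)$. If the first two coordinates of $\theta$ are those of $\lambda e_\varphi$ with $\lambda\in[0,1]$, then $Q_{\mu^\theta}=\lambda Q_{\mu^{e_\varphi}}$ for planar $\mu$. For planar examples, it therefore suffices to bound the slices uniformly in $\varphi$.

*Proof of Proposition 4.2.* Let $a=\lfloor n/2\rfloor/n\in[1/3,1/2]$ and

$$\mu^\pm_\alpha=(1-a)\,\delta_{e_\alpha}+a\,\delta_{\frac12e_{\alpha\pm\pi/2}}\in\mathcal P^n_{\rm e}(B).$$

The plans between $\mu_\alpha^+$ and $\mu_\beta^-$ form a segment. One endpoint preserves the radii and has cost

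$$(1-a)\big(2-2\cos(\alpha-\beta)\big)+\tfrac a4\big(2+2\cos(\alpha-\beta)\big)\ge\tfrac13.$$

The other moves mass $2a$ between the two circles and costs at least $a/2\ge1/6$. Hence $W(\mu^+_\alpha,\mu^-_\beta)\ge2/5$ for all $\alpha$ and $\beta$.

Let $\boldsymbol\mu$ and $\boldsymbol\nu$ be uniform on the measures $\mu_\alpha^+$ and $\mu_\alpha^-$ with $\alpha\in\frac{2\pi}N\mathbb Z$. Reflection across the line $\mathbb Re_\varphi$ preserves the slice in direction $e_\varphi$ and maps $\mu^+_\alpha$ to $\mu^-_{2\varphi-\alpha}$. Rounding $2\varphi$ to the nearest multiple of $2\pi/N$ gives a bijection between the atoms under which the slices differ by at most $\pi/N$. ∎

*Proof of Theorem 4.3.* Taking $\alpha$ uniform on the whole circle in the preceding proof gives the counterexample in dimension one.

Now let $\boldsymbol\mu$ be concentrated on a set $S$ of dimension less than $\beta$, where $1/2<\beta<1$, and suppose $\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)=0$. Quantile slicing with a fully supported $\xi$ is a metric on one-dimensional meta-measures (Piening & Beinert, 2026, §3.2). Hence $\mathbf{SW}=0$, and the corresponding optimal plans give $\mu^\theta=\nu^\theta$ almost surely.

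If $\boldsymbol\mu\ne\boldsymbol\nu$, the event $E=\{\|p_\mu-p_\nu\|\ge2\}$ from Lemma B.1 has positive probability, although $p_\mu(t)=p_\nu(t)$ almost surely.

For every $l_0$, we can cover $S$ by families $\mathcal B_l$, $l\ge l_0$, where $\mathcal B_l$ consists of at most $2^{\beta l}$ balls of radius $2^{-l}$. Fix a large $l$ and put $N=\lceil2^{\beta l}\rceil$. Let $p_1,\dots,p_N$ be the polynomials of the centers, padded with zeros. Let $\iota$ be the index of the first ball containing $\mu$, and set $\iota=1$ if there is none.

On $E\cap\{\mu\in\bigcup\mathcal B_l\}$, (5) gives

$$1\le\|p_\iota-p_\nu\|\le N,\qquad|p_\iota(t)-p_\nu(t)|\le s:=C_12^{-l}.$$

Here $s\ge N^{-2}$ and $Ns\log^{C_k}N<1$, so the lists of Theorem 3.1 are empty. Applying that theorem conditionally on $(e,e')$ bounds the probability of this event by $Cl^{-2}$. Therefore $\mathbb P(E)\le C\sum_{l\ge l_0}l^{-2}$ for all large $l_0$, a contradiction. ∎

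## C Large Point Clouds and the RBF Kernel

We construct the example of Theorem 4.4 in the unit disc. In this appendix, $\xi$ has the RBF kernel, and constants may depend on $\sigma$. The symbol $\|\cdot\|$ denotes the supremum norm on the disc or on $\mathbb R\times[-1,1]$. We use the classical Markov and Bernstein inequalities for polynomials.

### C.1 Prescribing Slices

Let $\rho$ be the planar projection of the uniform probability measure on $\mathbb S^2$. All its slices are uniform on $[-1,1]$. A measure has *profile* $F$ if its slice in direction $e_\varphi$ has distribution function $(1+F(\varphi,t))/2$ on $[-1,1]$. If $F$ is continuous and strictly increasing in $t$, the quantile function is $Q[F](s)=F(\varphi,\cdot)^{-1}(2s-1)$.

Let $\mathcal T_m$ consist of the real functions $G(\varphi,t)$ that are $\pi$-periodic trigonometric polynomials in $\varphi$, are odd polynomials in $t$, have degree at most $m$ in each variable, and vanish at $t=\pm1$. We denote the Legendre polynomials by $P_j$.

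**Lemma C.1.** *Let $G\in\mathcal T_m$ have degree at most $l$ in $\varphi$, and let each $G(\varphi,\cdot)$ be orthogonal to $\Pi_l$ on $[-1,1]$. Then there is a polynomial $g$, depending linearly on $G$, with $\|g\|\le8m^5\|G\|$ and*

$$2\int_{\langle e_\varphi,x\rangle\le t}g\,\mathrm d\rho=G(\varphi,t).$$

*Proof.* Expand $\partial_tG=\sum_jw_j(\varphi)P_j(t)$. By parity and integration by parts, only even $j$ with $l<j<m$ occur. Markov's inequality gives $\|w_j\|\le2m^3\|G\|$.

For $X\sim\rho$, the Funk–Hecke formula reads

$$\mathbb E\big[P_j(\langle e_\psi,X\rangle)\mid\langle e_\varphi,X\rangle=t\big]=P_j(\cos(\varphi-\psi))\,P_j(t).$$

Moreover, $P_j(\cos\psi)=\sum_{i=0}^ja_ia_{j-i}e^{\mathrm i(j-2i)\psi}$, where $a_i=4^{-i}\binom{2i}i\ge\frac1{2\sqrt{i+1}}$. Dividing Fourier coefficients, we find $h_j$ with

$$w_j(\varphi)=\frac1{2\pi}\int_0^{2\pi}P_j(\cos(\varphi-\psi))\,h_j(\psi)\,\mathrm d\psi$$

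and with normalized $L_2$ norm at most $4m\|w_j\|$. Take $g(x)=\sum_j\frac1{2\pi}\int_0^{2\pi} h_j(\psi)P_j(\langle e_\psi,x\rangle)\,\mathrm d\psi$. ∎

A small perturbation of a profile need not be a profile. After adding a fixed oscillation, however, the RBF kernel can hardly distinguish it from one.

**Proposition C.2.** *There is an integer $A$ such that, for every large $L$, a polynomial $V(t)$ with $V(\pm1)=0$ has the following property. Let $(1+f)\rho$ have profile $F$, where $\|f\|\le1/2$. Suppose that $F-t$ and $H-t$ lie in $\mathcal T_L$ and that $\|F-H\|\le L^{-A}$.*

*Then $\partial_t(H+V)\ge1/4$, and there is a probability measure $(1+f+g)\rho$ with $\|g\|\le1/L$ whose profile $\tilde F$ satisfies*

$$\|Q[\tilde F]-Q[H+V]\|_\xi\le Ce^{-L}\qquad\text{for all }\varphi.$$

*Proof.* We choose large integers $A_1$, $A_2$, $A$ in this order. Exponents denoted by $C$ do not depend on them. Put

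$$l=L^{A_1+2},\quad m=2l+1,\quad a=L^{-A_2},\quad U=\sqrt m\,(1-t^2)P_m,\quad V=aU.$$

The polynomial $U$ is odd and orthogonal to $\Pi_{m-3}$. We use the bound $\sqrt{m\sin\psi}\,|P_m(\cos\psi)|\le1$ and, for $m\sin\psi\ge1$, the expansion

$$P_m(\cos\psi)=\sqrt{\tfrac2{\pi m\sin\psi}}\Big(\cos\big((m+\tfrac12)\psi-\tfrac\pi4\big)+O\big(\tfrac1{m\sin\psi}\big)\Big),$$

see Szegő (1975, Thms. 7.3.3 and 8.21.13). The bound gives $|U|\le1$. On the middle third of an interval $I\subset[-1,1]$, we have $1-t^2\ge|I|/3$. Integrating the expansion there gives

$$\int_IU^2\ge c|I|^3\qquad\text{whenever }|I|\ge1/(3L^2).\tag{7}$$

Since $1/2\le\partial_tF\le3/2$, Markov's inequality gives $\partial_t(H+V)\ge1/4$ for large $A_2$ and $A$.

*The equations.* Let $\beta_i$ be the $L_2$-normalized even Legendre polynomials of degree less than $L$. Let $R_i$ be even with $R_i''=\beta_i$ and $R_i(0)=0$. Put $b_y=\sum_jy_j\beta_j(F)$. We solve

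$$\Phi_i(\varphi,y):=\int_{-1}^1\Big(R_i\big(F+V(1+b_y)\big)-R_i(H+V)\Big)\,\mathrm dt=0$$

for complex $\varphi$ in the strip $|\operatorname{Im}\varphi|\le L^{-A_1}$.

In this strip, $|F(\varphi,t)-F(\operatorname{Re}\varphi,t)|\le eL^{1-A_1}$ and $|F-H|\le eL^{-A}$. For $|y|\le2a$, all arguments of $R_i$ and $\beta_i$ therefore lie within $L^{-2}$ of $[-1,1]$. On that neighborhood, $R_i$ and its first three derivatives are bounded by $L^C$. Hence $|\Phi(\varphi,0)|\le L^{C-A}$.

The polynomial $R_i'(F)\beta_j(F)$ has degree at most $2L^2$ in $t$, so it is orthogonal to $U$. Taylor's formula gives

$$\partial_y\Phi=a^2\Gamma(\varphi)+O(a^3L^C),\qquad\Gamma_{ij}=\int_{-1}^1\beta_i(F)\beta_j(F)U^2\,\mathrm dt.$$

*The solution.* Let $\varphi$ and $y$ be real with $|y|=1$. By Markov's inequality, $|\sum y_i\beta_i|\ge1/3$ on an interval of length $1/(2L^2)$. Its preimage under $F$ has length at least $1/(3L^2)$. By (7), $y^\top\Gamma y\ge cL^{-6}$. In the strip, $\Gamma(\varphi)-\Gamma(\operatorname{Re}\varphi)=O(L^{C-A_1})$. For large $A_1$, the inverse of $\Gamma$ thus has norm at most $L^7$ throughout the strip.

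For large $A_2$, the map $y\mapsto y-a^{-2}\Gamma^{-1}\Phi(\varphi,y)$ is $\frac12$-Lipschitz on the complex ball $|y|\le a$. For large $A$, it moves the origin by at most $a/2$. Its iterates from the origin converge uniformly to a solution $y(\varphi)$. This solution is holomorphic, $\pi$-periodic, and real for real $\varphi$.

*The measure.* The $j$-th Fourier coefficient of $y$ has norm at most $a\exp(-|j|L^{-A_1})$. Let $y^*$ be the partial sum of degree $l$. For real $\varphi$, we get $|y-y^*|\le e^{-L^2}$, and hence $|\Phi(\varphi,y^*)|\le e^{-2L}$.

The function $G=V(1+b_{y^*})$ lies in $\mathcal T_{2m}$ and satisfies $\|G\|\le2a$. It has degree at most $l+L^2$ in $\varphi$ and is orthogonal to $\Pi_{m-3-L^2}\supset\Pi_{l+L^2}$. Lemma C.1 provides $g$ with $\int g\,\mathrm d\rho=0$ and $\tilde F=F+G$. For large $A_2$, we have $\|g\|\le16(2m)^5a\le1/L$.

*The quantiles.* For fixed $\varphi$, the function $D=\tilde F^{-1}-(H+V)^{-1}$ is odd and bounded by $2$. Substitution and integration by parts give

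$$\int_{-1}^1DR_i'=-\Phi_i(\varphi,y^*).$$

Every odd $p\in\Pi_L$ has the form $\sum c_iR_i'$ with $|c|=\|p'\|_2\le L^C\|p\|_2$. So the orthogonal projection of $D$ onto $\Pi_L$ has norm at most $e^{-L}$.

After rescaling to $[0,1]$, this part has $\xi$-norm at most $e^{-L}$, because $\|\cdot\|_\xi\le\|\cdot\|_2$. The remainder is orthogonal to $\Pi_L$. In its squared $\xi$-norm, we may therefore subtract from the kernel its Taylor polynomial of degree $L$ in $s-t$. The kernel is entire, so the uniform error is at most $Ce^{-2L}$. ∎

### C.2 Constructing the Batches

Put $r=4A+1$, $K=2r+2$, and $U_0=(1-t^2)P_{2K+3}$. For $p$ in a small ball around $0\in\Pi_K$, Lemma C.1 gives a measure $\mu_p=(1+f_p)\rho$ with $\|f_p\|\le1/2$ and profile

$$F_p=t+p(\cos^2\varphi)\,U_0(t).$$

The map $p\mapsto\mu_p$ is continuous and injective.

**Two laws with the same jets.** We use the non-uniqueness construction for restricted Cramér–Wold problems, see Bélisle et al. (1997), Cuesta-Albertos et al. (2007), and Cholaquidis (2026, §2.1). The functionals

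$$p\mapsto\sum_{i<r}\big(a_ip^{(i)}(u)+a_i'p^{(i)}(u')\big)$$

form a cone that is polynomially parametrized by $2r+2<\dim\Pi_K$ variables. Hence a nonzero real homogeneous polynomial $Z$ of positive degree vanishes on this cone.

Let $\psi\ne0$ be a real smooth function supported in the small ball. Then $Z(\partial)\psi$ is nonzero, and its Fourier transform vanishes on the cone, including at the origin. Its normalized positive and negative parts are distinct probability measures $\alpha^\pm$. For all $u$ and $u'$, the vector $(p^{(i)}(u),p^{(i)}(u'))_{i<r}$ has the same law under both. Fix a $1$-Lipschitz function $\phi$ on $\mathcal P(B)$ with

$$\int\phi(\mu_p)\,\mathrm d(\alpha^+-\alpha^-)(p)=2\eta_0>0.\tag{8}$$

**Discretization.** Let $M$ be a large integer. For $0\le j\le M$, let $T_jp$ be the Taylor polynomial of degree $r-1$ at $j/M$, with its Taylor coefficients rounded to multiples of $M^{-r}$. Each pair $(T_jp,T_{j+1}p)$ takes at most $CM^{2r^2}$ values and has the same law under $\alpha^+$ and $\alpha^-$.

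The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we can therefore replace $\alpha^\pm$ by measures with at most $CM^{2r^2+1}$ atoms while preserving all these laws and (8).

**Gluing.** For $u\in[0,1]$, let $S$ be binomial with parameters $M^3$ and $u$, and put

$$h_p(u)=\mathbb E\big[(T_{\lfloor S/M^2\rfloor}\,p)(u)\big].$$

This is a polynomial of degree at most $M^3+r$. By Hoeffding's inequality, $|S/M^2-Mu|<1/2$ except with probability at most $2e^{-M/2}$. This has two consequences.

1. We have $|h_p-p|\le CM^{-r}$ on $[0,1]$.
2. For each $u$, there is $j<M$ such that $(T_jp,T_{j+1}p)=(T_jq,T_{j+1}q)$ implies $|h_p(u)-h_q(u)|\le Ce^{-M/2}$.

Put $L=M^4$ and $H_p=t+h_p(\cos^2\varphi)U_0(t)$. By the first property, $\|F_p-H_p\|\le L^{-A}$ for large $M$. Proposition C.2 yields measures $\tilde\mu_p$ with $W(\tilde\mu_p,\mu_p)\le2L^{-1/2}$. Let $\boldsymbol\mu$ and $\boldsymbol\nu$ be the laws of $\tilde\mu_p$ under the discretized $\alpha^+$ and $\alpha^-$. By (8),

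$$\mathbf W(\boldsymbol\mu,\boldsymbol\nu)\ge2\eta_0-4L^{-1/2}>\eta_0.$$

Given $\varphi$, take the index $j$ belonging to $u=\cos^2\varphi$. Couple $p\sim\alpha^+$ and $q\sim\alpha^-$ so that their $j$-th pairs agree. Since $H_p+V$ and $H_q+V$ have slope at least $1/4$, their inverses differ uniformly by at most $Ce^{-M/2}$. By Proposition C.2, the quantile functions of $\tilde\mu_p$ and $\tilde\mu_q$ in direction $e_\varphi$ then differ by at most $Ce^{-M/2}$ in $\xi$-norm. Inserting these plans into (1) gives

$$\mathbf{DSW}(\boldsymbol\mu,\boldsymbol\nu)\le Ce^{-M/2}.$$

Choosing the largest $M$ with $CM^{2r^2+1}\le N$ completes the proof of Theorem 4.4. ∎
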